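# Uniqueness and Uniform Improvement of Minimax Estimators for Phase Synchronization in IEEE 1588

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clock phase recovery in IEEE 1588 is a location parameter problem in which the fixed path delays act as nuisance parameters. A vector form of the Pitman estimator is known to minimize the maximum mean squared error (MSE) in such problems. We study whether it is the only minimax estimator, or whether another estimator has smaller MSE at every parameter value. For noise with an exponential moment, we give a necessary and sufficient condition whenever there are at most three unknowns, at least two linear combinations are estimated, or an explicit matrix has rank at least two. In the remaining case, we prove that improvement is possible whenever a third-moment quadratic form has rank at least three, whatever its signature. For networks with independent bounded delays and repeated measurements, the condition is complete and does not depend on the delay distributions. In particular, the known minimax estimator that uses past timestamps is always beaten by an estimator that we give in closed form.

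## I. Introduction

Cellular base stations often obtain their clock phase from a remote master through the IEEE 1588 protocol. The timestamps that reach the slave are corrupted by queuing in the backhaul network, and are shifted by fixed path delays that are seldom known. Phase offset estimation (POE) therefore requires one location parameter to be estimated in the presence of others.

Guruswamy, Blum, Kishore and Bordogna [1] cast three POE models as vector location parameter problems. Their main theorem states that, for noise with finite support, an extension of the Pitman estimator [2] is unbiased, best among shift invariant estimators, and minimax. Later work added clock skew and multiple masters [3], [4]. These results concern the worst case and the class of invariant estimators. They leave open whether some other estimator is better everywhere.

In statistics this is the question of admissibility. Minimaxity of best invariant estimators is classical [5]. Under moment conditions, the Pitman estimator of a whole location vector is admissible in dimensions one and two, and inadmissible in higher dimensions [6]–[8]. Less is known when there are nuisance parameters. Stein conjectured that the estimator of a single coordinate is admissible up to dimension three, and in general inadmissible beyond that [7]. Portnoy [9] gave supporting examples. Berger proved admissibility up to dimension three [10], inadmissibility under a prescribed moment structure [11], and a sufficient condition for inadmissibility when two coordinates out of three are estimated [12]. Brown gave a general heuristic based on moments [13], and showed that ancillary statistics can make an estimator of one Gaussian regression coefficient inadmissible [14]. We know of no earlier necessary and sufficient condition for general densities with nuisance location parameters, even in dimension three.

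After recalling the POE models in Section II, we give such a condition in Section III. It involves two integers $r$ and $m$ determined by the model. If $r\ge2$, or if there are at most three unknowns, the estimator of [1] is the only minimax estimator when $r+m\le4$, and can be improved at every parameter value when $r+m\ge5$. For $r=1$, we prove the inadmissibility conjectured by Stein under a rank condition on third moments. In Section IV we compute $r$ and $m$ for all linear models with independent, bounded, repeated measurements, and in Section V we apply the result to POE. The examples in Section VI show, among other things, that no fixed finite set of moments can decide the question. Some degenerate problems with $r=1$ and four or more unknowns remain undecided.

Several of our tools are borrowed. The uniqueness proof follows Blyth's method [15], with the anisotropic scaling of [10], in the test function form of [16]. The closed-form estimator is modeled on those of [7] and [14]. The main new step derives an improved estimator from a Fourier restriction inequality. It adapts the way such inequalities are used for partial differential equations [17], [18].

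## II. System Model

A master and a slave perform $P$ two-way message exchanges. After the known delay asymmetry is removed, the slave holds
$$y_{i,1}=d+\delta+w_{i,1},\qquad y_{i,2}=d-\delta+w_{i,2},\qquad i=1,\dots,P.$$
Here $\delta$ is the phase offset and $d$ is the fixed delay. The queuing delays are independent, with known pdfs $f_1$ (forward) and $f_2$ (reverse) of finite, that is bounded, support. The three models of [1] are as follows.

1. *Known fixed delay model (K-model):* only $\delta$ is unknown.
2. *Standard model (S-model):* both $d$ and $\delta$ are unknown.
3. *Multiblock model (M-model):* the slave also holds $B$ earlier blocks of $P$ exchanges. They share the unknown $d$, but have their own unknown offsets $\delta_1,\dots,\delta_B$.

In each model the goal is to estimate $\delta$.

## III. Uniqueness and Improvement for General Location Parameter Problems

We work with a class of problems that contains all three models. The proofs of the lemmas and theorems are in the appendix.

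**Definition 1 (Vector Location Parameter Problem).** We observe $x=G\theta+w$, where $G$ is a known $N\times M$ matrix of rank $M$ and $w$ has a known pdf $f_0$. We wish to estimate $C^T\theta$, where $C$ is an $M\times k$ matrix of rank $k\ge1$. We assume throughout that $\mathrm E\exp(a|w|)<\infty$ for some $a>0$.

The setting of [1] is the case of $k=1$ and finite support. The conditional MSE of an estimator $g$ is $\mathcal R(g,\theta)=\mathrm E|g(x)-C^T\theta|^2$, and $g$ is minimax if it minimizes $\sup_\theta\mathcal R(g,\theta)$. The estimator of [1] is
$$g^*(x)=C^T\theta^*(x),\qquad \theta^*(x)=\frac{\int\theta f_0(x-G\theta)\,d\theta}{\int f_0(x-G\theta)\,d\theta}.\tag{1}$$

Let $G^+$ be the pseudoinverse of $G$, and let $u=(I-GG^+)x=(I-GG^+)w$ be the least squares residual. A change of variables in (1) gives $\theta^*=G^+x-\mathrm E[G^+w\mid u]$. The estimation errors are therefore
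$$z=\theta^*-\theta=G^+w-\mathrm E[G^+w\mid u],\qquad \varepsilon=C^Tz.$$
The map $x\mapsto(\theta^*,u)$ is one-to-one, and the law of $(z,u)$ does not involve $\theta$. Given $u$, the vector $z$ has a pdf and zero mean. By Jensen's inequality, $z$ has an exponential moment. The MSE of $g^*$ is the constant $\rho=\mathrm E|\varepsilon|^2$.

**Definition 2 (Unique and Improvable Estimators).** We call $g^*$ *uniquely minimax* if it is minimax and every minimax estimator equals it almost surely under every $\theta$. We call it *strictly improvable* if some estimator $g$ has $\mathcal R(g,\theta)<\rho$ for every $\theta\in\mathbb R^M$.

The first property implies admissibility, and the second is a strong form of inadmissibility. To decide between them, put
$$\Sigma(u)=\mathrm E[zz^T\mid u],\qquad Q=\mathrm E\big[\Sigma(u)CC^T\Sigma(u)\big].$$
Thus $\Sigma(u)$ is the covariance of the normalized likelihood in (1). By a *weight* we mean a bounded measurable function $b=b(u)$ with values in $\mathbb R^k$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

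**Definition 3 (Indices of a Problem).**

1. $r$ is the rank of $Q$.
2. A subspace $V\subset\mathbb R^M$ is *redundant* if $\mathrm E[\varepsilon\mid u,\Pi_Vz]=0$ almost surely. The least codimension of a redundant subspace is $m$.
3. $\tau$ is the largest rank, over all weights $b$, of the quadratic form $\xi\mapsto\mathrm E[b^T\varepsilon\,(\xi^Tz)^2]$ on $\ker Q$.

If $\Pi_V\theta$ were disclosed, the Pitman estimator would become $g^*-\mathrm E[\varepsilon\mid u,\Pi_Vz]$. So $m$ counts the unknowns that remain after as many useless ones as possible have been disclosed.

The indices can be read from the functions
$$F_b(\xi)=\mathrm E\big[b^T\varepsilon\,e^{i\xi^Tz}\big],$$
which are real analytic on $\mathbb R^M$ and vanish at the origin.

**Lemma 1.** *As $b$ runs over all weights, the vectors $-i\nabla F_b(0)=\mathrm E[z\,b^T\varepsilon]$ form exactly the range of $Q$. A subspace is redundant if and only if every $F_b$ vanishes on it. Every redundant subspace lies in $\ker Q$, and $k\le r\le m\le M$.*

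We can now state the main result.

**Theorem 1 (Uniqueness or strict improvement).** *The estimator $g^*$ is minimax, and has the following properties.*

*(i) If $m\le2$, then $g^*$ is uniquely minimax. The same holds if $r=1$ and*
$$\mathrm E[\varepsilon\,(\xi^Tz)^j\mid u]=0\quad\text{for all }\xi\in\ker Q\text{ and }2\le j\le M-2.$$
*This last condition is void when $M\le3$.*

*(ii) If $m\ge3$ and $r\ge2$, then $g^*$ is strictly improvable.*

*(iii) If $r=1$ and $\tau\ge3$, then $g^*$ is strictly improvable.*

Since $k\le r\le m\le M$, parts (i) and (ii) give the following at once.

**Corollary 1.** *Suppose that $M\le3$, or $k\ge2$, or $r\ge2$. Then $g^*$ is uniquely minimax if $r+m\le4$, and strictly improvable if $r+m\ge5$.*

Stein's original problem has $N=M$ and $k=1$. There $u=0$ and $r=1$, and $\tau$ is the rank of a symmetric $(M-1)\times(M-1)$ matrix of third moments. Part (iii) thus covers generic densities in every dimension $M\ge4$. A problem can escape Theorem 1 only if $k=r=1$, $M\ge4$, $m\ge3$ and $\tau\le2$ all hold.

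Parts (ii) and (iii) rest on two lemmas. We write $X\lesssim Y$ when $X$ is at most a constant multiple of $Y$. We say that $h$ has *spectrum in* $S$ if its Fourier transform $\hat h$ vanishes outside $S$.

**Lemma 2.** *Let $U$ be an open ball centered at the origin of a nonzero subspace $V\subset\mathbb R^M$. For finitely many weights $b_j$, put $F=(F_{b_j})_j$ and $S_t=\{\xi\in U:|F(\xi)|\le t\}$. Suppose that for some finite $q\ge3$,*
$$\|h\|_q\lesssim t^{1-1/q}\|h\|_2\tag{2}$$
*uniformly over $t>0$ and over $h\in L^2(V)$ with spectrum in $S_t$. Then $g^*$ is strictly improvable.*

A straight tube of radius $t$ in $\mathbb R^3$, which arises when $r=m=2$, yields only the exponent $1-2/q$. Cases (a) and (b) below show that pinching or bending the tube to any finite order yields (2).

**Lemma 3.** *Let $\psi$ be one of the following functions:*

*(a) $\psi(\eta)=|\eta_1|+|\eta_2|^\ell$ on $\mathbb R^2$, with $\ell\ge1$;*

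*(b) $\psi(\eta)=\eta_1-\phi(\eta_2)$ near $0\in\mathbb R^2$, with $\phi$ real and smooth and $\phi^{(\ell)}(0)\ne0$ for some $\ell\ge2$;*

*(c) a real smooth function near $0\in\mathbb R^3$ whose Hessian at $0$ is nonsingular.*

*Let $\phi_0$ be any real continuous function near $0$. If $\kappa>0$ is small enough, then (2) holds, for some finite $q\ge3$ and all $t>0$, for functions with spectrum in*
$$\{(\xi_0,\eta):\ |\xi_0-\phi_0(\eta)|\le t,\ |\psi(\eta)|\le t,\ |\eta|\le\kappa\}.$$

The estimator produced by Lemma 2 is the limit of a convergent iteration. When $r\ge3$ there is a closed form, which uses the data only through the mean and covariance of the normalized likelihood. Write $\|v\|_Q^2=v^TQ^+v$.

**Theorem 2 (Closed-form improvement).** *Let $f_0$ have finite support and let $r\ge3$. Put $\Lambda=\operatorname{ess\,sup}\|z\|_Q$ and $\beta_0=210\Lambda^2\sqrt\rho$. For any $\theta_0\in\mathbb R^M$ and $\beta>\beta_0$, the estimator*
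$$g_\beta(x)=g^*(x)-(r-2)\,\frac{C^T\Sigma(u)Q^+(\theta^*-\theta_0)}{\beta^2+\|\theta^*-\theta_0\|_Q^2}\tag{3}$$
*satisfies, for every $\theta$,*
$$\mathcal R(g_\beta,\theta)\le\rho-\Big(1-\frac{\beta_0}{\beta}\Big)\frac{(r-2)^2}{\beta^2+\|\theta-\theta_0\|_Q^2}.\tag{4}$$

The point $\theta_0$ is an arbitrary initial guess, and the gain is positive however wrong that guess is. We have not tried to optimize $\beta_0$.

## IV. Simplification under Independent Bounded Delays

In a synchronization network, each path measures one linear combination of the unknowns several times. Consider the model
$$x_{j,i}=a_j^T\theta+w_{j,i},\qquad i=1,\dots,P_j,\quad P_j\ge2,\tag{5}$$
where finitely many vectors $a_j$ span $\mathbb R^M$. All delays are independent, and those on path $j$ share a pdf with finite support.

After a linear change of parameters, we may assume that $a_1,\dots,a_M$ are the coordinate vectors. Form a graph on $\{1,\dots,M\}$ by joining two indices whenever some $a_j$ is nonzero at both. Let $I_0$ index the nonzero rows of $C$, and let $I$ be the union of the connected components that meet $I_0$.

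**Theorem 3 (Distribution-free criterion).** *In the model (5), $r=m=|I|$. Hence, whatever the delay pdfs, $g^*$ is uniquely minimax if $|I|\le2$, and is strictly improved by (3) if $|I|\ge3$.*

## V. Application to the POE Problem

1. *Known fixed delay and standard models.* Here $m\le M\le2$, so the estimators of [1] are uniquely minimax for every $P$. This agrees with [6] and [7].

2. *Multiblock model.* Let $P\ge2$ and $B\ge1$, and write $\delta_0=\delta$. Take as parameters $\alpha=d-\delta_0$ and $\mu_j=d+\delta_j$ for $0\le j\le B$. The other paths measure
$$d-\delta_j=\alpha+\mu_0-\mu_j,\qquad 1\le j\le B.$$
The graph is connected, so $r=m=B+2$. Theorems 2 and 3 now give the following result.

**Corollary 2.** *Consider the M-model with $P\ge2$, $B\ge1$ and any delay pdfs of finite support. The matrix $Q$ is invertible. The estimator (3), with $r-2=B$, is minimax, and its MSE is smaller than that of the minimax estimator of [1] at every value of $(d,\delta,\delta_1,\dots,\delta_B)$.*

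The same happens when a slave with known skew exchanges messages with $n\ge2$ masters over symmetric paths with unknown fixed delays $d_1,\dots,d_n$, a special case of the setting of [4]. Put $\alpha=d_1-\delta$ and $\mu_j=d_j+\delta$. Then $d_j-\delta=\alpha-\mu_1+\mu_j$, and so $r=m=n+1$ whenever $P\ge2$.

## VI. Examples

1. *No fixed finite set of moments decides the question.* Let $G$ be the $3\times3$ identity, and estimate $(\theta_1,\theta_2)$. Take
$$f_0(w)=\tfrac18\big(1+a\,w_1p_\ell(w_3)\big)\quad\text{on }[-1,1]^3,$$
where $p_\ell$ is the Legendre polynomial of degree $\ell\ge2$ and $|a|\le1$. The moments of order at most $\ell$ do not depend on $a$. The kernel of $Q$ is the third axis, and $\mathrm E[(w_1,w_2)\mid w_3]=(a\,p_\ell(w_3)/3,\,0)$. So $g^*$ is uniquely minimax for $a=0$, and strictly improvable for every $a\ne0$.

2. *The threshold $\tau\ge3$ cannot be lowered.* Let $x_j=\theta_j+w_j$ for $j=1,\dots,4$, with i.i.d. exponential delays, and estimate $c^T\theta$. Then $r=1$, and the third-moment form is a multiple of $\sum_jc_j\xi_j^2$ on $c^\perp$.
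   - For $c=(1,1,1,-1)$, the form is $\xi_1^2+\xi_2^2+\xi_3^2-(\xi_1+\xi_2+\xi_3)^2$. It is indefinite and has rank three, so $g^*$ is strictly improvable.
   - For $c=(1,1,-1,-1)$, the form has rank two. By symmetry $\mathrm E[\varepsilon\mid z_1+z_3,\,z_2+z_4]=0$. Thus $m\le2$, and $g^*$ is uniquely minimax.

3. *Repetition and finite support are both needed in Theorem 3.* In the M-model with $P=1$ and $f_1=f_2$, swapping the two delays of the current block changes the sign of $\varepsilon$. It leaves $u$ and the other coordinates of $z$ unchanged, so $m=1$. With Gaussian delays and any $P$, the vector $z$ is Gaussian and independent of $u$, and again $m=1$.

## VII. Conclusions

We have determined when the minimax estimator of [1] is the only one, and when it can be beaten at every parameter value. The answer is complete for problems with at most three unknowns, for problems with $r\ge2$, and for all linear models with independent, bounded, repeated measurements. For POE with $P\ge2$, a single past block or a second master is enough to make improvement possible. The size of the gain under realistic traffic, and the degenerate problems described after Corollary 1, are left open.

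## Appendix

Every estimator can be written as $g=g^*-\gamma(\theta^*,u)$. When its MSE is finite, expanding the square gives
$$\rho-\mathcal R(g,\theta)=2\,\mathrm E[\varepsilon^T\gamma(\theta+z,u)]-\mathrm E|\gamma(\theta+z,u)|^2.\tag{6}$$

### Proof of Lemma 1

The vectors $\mathrm E[z\,b^T\varepsilon]=\mathrm E[\Sigma Cb]$ form a subspace. A vector $\xi$ is orthogonal to it exactly when $C^T\Sigma\xi=0$ almost surely, that is, when $\xi\in\ker Q$. This proves the first claim. Constant weights give $r\ge k$, because $\mathrm E\Sigma$ is positive definite.

The restriction of $F_b$ to $V$ is the Fourier transform of the signed measure $A\mapsto\mathrm E[b^T\varepsilon\,1_A(\Pi_Vz)]$. These measures vanish for all $b$ exactly when $V$ is redundant. Differentiating $F_b$ along a redundant $V$ gives $V\subset\ker Q$, so $r\le m$. Finally, $\{0\}$ is redundant, so $m\le M$. ∎

### Proof of Lemma 2

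Identify $V$ with $\mathbb R^n$ and put $\zeta=\Pi_Vz$. Rescale the weights so that $\sum_j|b_j|^2\le1$ and $|F|\le1$. Letting $t\to0$ in (2) shows that $F\ne0$ almost everywhere on $U$. Put $s=q/(q-1)$. The dual form of (2) is
$$\|1_{S_t}\hat\varphi\|_2\lesssim t^{1-1/q}\|\varphi\|_s.\tag{7}$$

Choose a Schwartz function $A>0$ with spectrum in $U$. For instance, convolve a Gaussian with $|a|^2$, where $\hat a\ne0$ is smooth with small support. Choose also a real Schwartz function $A_1$ with $\hat A_1=1$ on $U$.

*Step 1: inverting the linear term of (6).* For real $\varphi\in L^s$ and $t=1,\frac12,\frac14,\dots$, define
$$\widehat{T_{j,t}\varphi}=1_{S_t\setminus S_{t/2}}\,\frac{\overline{F_{b_j}}}{|F|^2}\,\hat A\,\hat\varphi.$$
The function $T_{j,t}\varphi$ is real, since $F(-\xi)=\overline{F(\xi)}$. The multiplier is $O(1/t)$, so (7) and then (2) give
$$\|T_{j,t}\varphi\|_2\lesssim t^{-1/q}\|\varphi\|_s,\qquad \|T_{j,t}\varphi\|_q\lesssim t^{1-2/q}\|\varphi\|_s.$$
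We have $\frac1{2s}=\frac{1-\vartheta}2+\frac\vartheta q$ with $\vartheta=\frac1{q-2}\in(0,1]$. Hölder's inequality therefore yields
$$\|T_{j,t}\varphi\|_{2s}\lesssim t^{-1/q+\vartheta(1-1/q)}\|\varphi\|_s=t^{1/(q(q-2))}\|\varphi\|_s.$$
Hence $T_j=\sum_tT_{j,t}$ is bounded from $L^s$ to $L^{2s}$.

Each partial sum $h$ of $T_j\varphi$ satisfies $h=A_1*h$. So the series also converges uniformly, and its limit is a bounded function satisfying the same identity. The operator $h\mapsto\mathrm E[b_j^T\varepsilon\,h(\cdot+\zeta)]$ multiplies $\hat h$ by $F_{b_j}$. Apply it to the partial sums, add over $j$, and pass to the limit using $\hat A\hat\varphi\in L^1$. This gives
$$\sum_j\mathrm E\big[b_j^T\varepsilon\,(T_j\varphi)(y+\zeta)\big]=(A*\varphi)(y)\quad\text{for every }y.\tag{8}$$

*Step 2: bounding the quadratic term.* Let $\nu(y)$ be a constant multiple of $\sup_{|y'-y|\le1}|A_1(y')|$. Then $\nu\in L^1$. Since $A>0$, a large enough constant ensures $A*\nu\ge\|A_1\|_1|A_1|$. If $h=A_1*h$ is real and bounded, the Cauchy–Schwarz inequality gives
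$$h^2\le\|A_1\|_1\,|A_1|*h^2\le A*\nu*h^2.\tag{9}$$

*Step 3: a fixed point.* Define the nonnegative function
$$\mathcal N\varphi=\nu*\sum_j\mathrm E\big[(T_j\varphi)^2(\cdot+\zeta)\big].$$
By Step 1 and the inequalities of Young, Minkowski and Hölder, there is a constant $c_0$ such that
$$\|\mathcal N\varphi-\mathcal N\varphi'\|_s\le c_0\big(\|\varphi\|_s+\|\varphi'\|_s\big)\|\varphi-\varphi'\|_s.$$
Take $\varphi_0>0$ with $\|\varphi_0\|_s\le1/(8c_0)$. The map $\varphi\mapsto\varphi_0+\mathcal N\varphi$ is a contraction of the closed ball of radius $1/(4c_0)$ in real $L^s$. Let $\varphi$ be its fixed point, and set
$$\gamma(\theta^*,u)=\sum_jb_j(u)\,(T_j\varphi)(\Pi_V\theta^*).$$
Then $|\gamma|^2\le\sum_j(T_j\varphi)^2(\Pi_V\theta^*)$. With $y=\Pi_V\theta$, equations (6), (8) and (9) give
$$\rho-\mathcal R(g,\theta)\ge2(A*\varphi)(y)-(A*\mathcal N\varphi)(y)\ge2(A*\varphi_0)(y)>0.\qquad∎$$

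### Proof of Lemma 3

We use two standard facts [19, Ch. VIII, §§3–4]. The first is the restriction theorem for curves of finite type, and the second is the stationary phase bound.

- For $\phi$ as in (b), small $\kappa$ and all large $q$,
$$\Big\|\int_{-\kappa}^{\kappa}a(v)\,e^{i(y_1\phi(v)+y_2v)}\,dv\Big\|_{L^q(\mathbb R^2)}\lesssim\|a\|_2.\tag{10}$$
- For $\psi$ as in (c) and smooth $\chi$ supported close enough to $0$,
$$\sup_y\Big|\int\chi(\eta)\,e^{i(y^T\eta+\lambda\psi(\eta))}\,d\eta\Big|\lesssim(1+|\lambda|)^{-3/2}.\tag{11}$$

Put $S'_t=\{\eta:|\eta|\le\kappa,\ |\psi(\eta)|\le t\}$. We first show that, for some finite $q\ge3$,
$$\|h\|_q\lesssim t^{1/2}\|h\|_2\quad\text{whenever }h\text{ has spectrum in }S'_t.\tag{12}$$

(a) The area of $S'_t$ is at most $4t^{1+1/\ell}$. The Hausdorff–Young and Hölder inequalities give $\|h\|_q\lesssim|S'_t|^{1/2-1/q}\|h\|_2$. Take $q=2\ell+2$.

(b) By Fourier inversion,
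$$h(y)=(2\pi)^{-2}\int_{-t}^te^{iy_1\sigma}\int_{-\kappa}^\kappa\hat h(\phi(v)+\sigma,v)\,e^{i(y_1\phi(v)+y_2v)}\,dv\,d\sigma.$$
Apply Minkowski's inequality, then (10) for each $\sigma$, and then the Cauchy–Schwarz inequality in $\sigma$.

(c) Take $\chi\ge0$ as in (11), with $\chi=1$ for $|\eta|\le\kappa$. The Fourier multipliers $\chi e^{i\lambda\psi}$ are uniformly bounded on $L^2$, and (11) bounds their norms from $L^1$ to $L^\infty$. By the Riesz–Thorin theorem, their norms from $L^{8/7}$ to $L^8$ are $O((1+|\lambda|)^{-9/8})$, which is integrable in $\lambda$. Hence the multiplier
$$\chi e^{-\psi^2/t^2}=\frac t{2\sqrt\pi}\int e^{-t^2\lambda^2/4}\,\chi e^{i\lambda\psi}\,d\lambda$$
has norm $O(t)$ from $L^{8/7}$ to $L^8$. It is nonnegative, and at least $1/e$ on $S'_t$. Therefore $\|1_{S'_t}\hat\varphi\|_2^2\lesssim t\|\varphi\|_{8/7}^2$, which is the dual form of (12) with $q=8$.

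Now let $h(y_0,y)$ have spectrum in the set given in the lemma, and put $H(y_0)=\|h(y_0,\cdot)\|_2$. The Fourier transform of $h(y_0,\cdot)$ is
$$(2\pi)^{-1}\int\hat h(\xi_0,\eta)\,e^{iy_0\xi_0}\,d\xi_0.$$
It vanishes outside $S'_t$, and the integral runs over an interval of length $2t$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|H\|_\infty\lesssim t^{1/2}\|h\|_2$. Also $\|H\|_2=\|h\|_2$. Applying (12) for each $y_0$, we obtain
$$\|h\|_q\lesssim t^{1/2}\|H\|_q\le t^{1/2}\|H\|_\infty^{1-2/q}\|H\|_2^{2/q}\lesssim t^{1-1/q}\|h\|_2.\qquad∎$$

### Proof of Theorem 1

*A test function inequality.* Let $g=g^*-\gamma(\theta^*,u)$ satisfy $\mathcal R(g,\theta)\le\rho$ for all $\theta$. Fix a redundant subspace $V$, and identify $V^\perp$ with $\mathbb R^n$ through an orthonormal basis. Put $\zeta=\Pi_{V^\perp}z$ and $u'=(u,\Pi_Vz)$. Let $\ell\ge1$ be an integer such that
$$\mathrm E[\varepsilon\,p(\zeta_2,\dots,\zeta_n)\mid u']=0\quad\text{for all polynomials }p\text{ of degree less than }\ell.\tag{13}$$
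The value $\ell=1$ is always allowed.

Fix $\theta_0\in V$. For $y\in\mathbb R^n$, put $\gamma_0(y,u')=\gamma(\theta_0+y+\Pi_Vz,u)$ and
$$J(y)=\mathrm E|\gamma_0(y+\zeta,u')|^2,\qquad X(y)=\mathrm E[\varepsilon^T\gamma_0(y+\zeta,u')].$$
The triangle inequality gives $J\le4\rho$, and (6) gives
$$0\le\rho-\mathcal R(g,\theta_0+y)=2X(y)-J(y).\tag{14}$$

Let $\omega$ be smooth and positive, equal to $1$ for $|y|\le1$ and to $e^{-|y|}$ for $|y|\ge2$. Each derivative of $\omega$ is $O(\omega)$, and $\omega(y+v)\lesssim e^{|v|}\omega(y)$. For large $L$, put
$$\omega_L(y)=\omega\big(y_1/L,\ y_2/L^{1/\ell},\dots,y_n/L^{1/\ell}\big).$$
Let $\Delta_L(y,\zeta)$ be $\omega_L(y-\zeta)$ minus the Taylor polynomial of degree $\ell-1$, at the origin, of the function
$$(\zeta_2,\dots,\zeta_n)\mapsto\omega_L(y_1,y_2-\zeta_2,\dots,y_n-\zeta_n).$$

Put $Y=(1+|\varepsilon|)(1+|\zeta|)^\ell e^{a|\zeta|}$, with $a>0$ so small that $\mathrm EY^2<\infty$. For large $L$, each subtracted term, multiplied by $1+|\varepsilon|$, is $O(Y\omega_L(y-\zeta))$. Since $J$ is bounded, the integrals below converge absolutely. By (13),
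$$\int\omega_LX=\mathrm E\int\omega_L(y-\zeta)\,\varepsilon^T\gamma_0(y,u')\,dy=\mathrm E\int\Delta_L(y,\zeta)\,\varepsilon^T\gamma_0(y,u')\,dy.$$
Taylor's theorem gives $|\varepsilon|\,|\Delta_L(y+\zeta,\zeta)|\lesssim L^{-1}Y\omega_L(y)$. Moreover, $\Delta_L(y+\zeta,\zeta)=0$ when $|y|$ and $|\zeta|$ are both less than $R_L=L^{1/\ell}/2$. Shifting $y$ by $\zeta$ and using the Cauchy–Schwarz inequality, we obtain
$$\int\omega_LX\lesssim L^{-1}\int\omega_L\,J^{1/2}\,\big(1_{\{|y|\ge R_L\}}+\kappa_L\big)\,dy,\tag{15}$$
where $\kappa_L^2=\mathrm E[Y^21_{\{|\zeta|\ge R_L\}}]\to0$.

*Minimaxity.* Take $V=\{0\}$ and $\ell=1$. By (14) and (15), the average of $\rho-\mathcal R(g,\cdot)$ with respect to $\omega_L$ is $O(1/L)$. Hence $\sup_\theta\mathcal R(g,\theta)=\rho$, and $g^*$ is minimax.

*(i)* If $m\le2$, take $V$ of codimension $m$ and $\ell=1$. Otherwise $r=1$ and $M\ge3$. In that case take $V=\{0\}$ and $\ell=M-1$, with the first axis along the range of $Q$. Condition (13) then holds in degree one because $C^T\Sigma\xi=0$ for $\xi\in\ker Q$. It holds in higher degrees by the hypothesis and polarization.

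In both cases $n\le\ell+1$, so $\int\omega_L\lesssim L^2$. The number $I_L=\int\omega_LJ$ is finite. By (14), (15) and the Cauchy–Schwarz inequality,
$$I_L\lesssim\Big(\int_{|y|\ge R_L}\omega_LJ\Big)^{1/2}+\kappa_LI_L^{1/2}.\tag{16}$$
Thus $I_L$ is bounded, and $J\in L^1$ by Fatou's lemma. The right side of (16) then tends to zero, so $J=0$ almost everywhere.

This holds for every $\theta_0\in V$, so $\mathrm E\int|\gamma(\theta,u)|^2d\theta=0$. Since $z$ has a conditional pdf given $u$, we conclude that $\gamma(\theta+z,u)=0$ almost surely for every $\theta$.

*(ii)* By Lemma 1, there are weights $b_1,b_2$ for which the gradients of $\operatorname{Im}F_{b_1}$ and $\operatorname{Im}F_{b_2}$ at $0$ are orthonormal. Take these gradients as the first two axes of orthonormal coordinates $\xi=(\xi_1,\xi_2,\xi')$, where $\xi'\in\mathbb R^{M-2}$. The map
$$\xi\mapsto\big(\operatorname{Im}F_{b_1}(\xi),\ \operatorname{Im}F_{b_2}(\xi),\ \xi'\big)$$
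has derivative equal to the identity at $0$, so it has an analytic local inverse. Hence there are analytic functions $\Phi_1,\Phi_2$, vanishing at $0$ together with their gradients, such that near $0$
$$|\xi_1-\Phi_1(\xi')|+|\xi_2-\Phi_2(\xi')|\lesssim|F_{b_1}(\xi)|+|F_{b_2}(\xi)|.\tag{17}$$

Suppose first that one of them, say $\Phi_2$, is not identically zero. Choose a unit vector $v\in\mathbb R^{M-2}$ for which $\phi(\sigma)=\Phi_2(\sigma v)$ is not identically zero. By analyticity, $\phi^{(\ell)}(0)\ne0$ for some $\ell\ge2$. Use the weights $b_1,b_2$ and a small ball in $V=\{(\xi_1,\xi_2,\sigma v)\}$. By (17), the points of $S_t$ satisfy
$$|\xi_1-\Phi_1(\sigma v)|\lesssim t,\qquad|\xi_2-\phi(\sigma)|\lesssim t.$$
Lemma 3(b) gives (2), and Lemma 2 applies.

Suppose next that $\Phi_1=\Phi_2=0$. Since $m\ge3$, the subspace $\{\xi_1=\xi_2=0\}$ is not redundant. By Lemma 1, there are a weight $b_3$ and a unit vector $v$ for which $\sigma\mapsto F_{b_3}(0,0,\sigma v)$ is not identically zero. This function is analytic on $\mathbb R$, so its zero at the origin has a finite order $\ell\ge1$. Use the weights $b_1,b_2,b_3$ and a small ball in $V=\{(\xi_1,\xi_2,\sigma v)\}$. On $S_t$, (17) gives $|\xi_1|+|\xi_2|\lesssim t$, and then
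$$|\sigma|^\ell\lesssim|F_{b_3}(0,0,\sigma v)|\lesssim|F_{b_3}(\xi)|+|\xi_1|+|\xi_2|\lesssim t.$$
Lemma 3(a) gives (2), and Lemma 2 applies again.

*(iii)* Choose $b_1$ so that the gradient of $\operatorname{Im}F_{b_1}$ at $0$ is a unit vector $v_0$. It is orthogonal to $\ker Q$. Since $\tau\ge3$, there are a weight $b_2$ and a three-dimensional subspace $V'\subset\ker Q$ on which the form $\mathrm E[b_2^T\varepsilon\,(\eta^Tz)^2]$ is nondegenerate. Write the points of $V=\mathbb Rv_0\oplus V'$ as $(\xi_0,\eta)$.

As in (17), there is an analytic function $\phi_0(\eta)=O(|\eta|^2)$ such that $|\xi_0-\phi_0(\eta)|\lesssim|F_{b_1}(\xi_0,\eta)|$ near $0$. Expanding the cosine gives
$$\psi(\eta):=\operatorname{Re}F_{b_2}(\phi_0(\eta),\eta)=-\tfrac12\mathrm E[b_2^T\varepsilon\,(\eta^Tz)^2]+O(|\eta|^3),$$
so $\psi$ has a nonsingular Hessian at $0$. For the weights $b_1,b_2$ and a small ball in $V$, the points of $S_t$ satisfy $|\xi_0-\phi_0(\eta)|\lesssim t$. Since $F_{b_2}$ is Lipschitz, they also satisfy $|\psi(\eta)|\lesssim t$. Lemmas 3(c) and 2 complete the proof. ∎

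### Proof of Theorem 2

Choose an $r\times M$ matrix $W$ with $W^TW=Q^+$ and $WQW^T=I_r$. Put
$$\zeta=Wz,\qquad y=W(\theta-\theta_0),\qquad\Gamma=W\Sigma C=\mathrm E[\zeta\varepsilon^T\mid u].$$
Then $|\zeta|\le\Lambda$ and $\mathrm E[\Gamma\Gamma^T]=I_r$. Taking traces gives $r\le\Lambda^2\rho$. With $\lambda=\Lambda^2\sqrt\rho$, this reads $\Lambda\sqrt r\le\lambda$. In particular, $\beta\ge2\Lambda$.

Let $D(y)=\beta^2+|y|^2$ and $H(y)=y/D(y)$. The correction in (3) is $\gamma=(r-2)\Gamma^TH(y+\zeta)$. Direct differentiation gives
$$|H|\le D^{-1/2},\qquad\|H'\|\le D^{-1},\qquad\operatorname{tr}H'\ge(r-2)D^{-1},\qquad|H''[v,v]|\le14|v|^2D^{-3/2}.$$
On the segment from $y$ to $y+\zeta$, the function $D$ is at least $D(y)/4$. From now on write $D=D(y)$.

Expand $H$ about $y$. Conditioning on $u$ gives $\mathrm E[\varepsilon^T\Gamma^TH(y)]=0$ and $\mathrm E[\varepsilon^T\Gamma^TH'(y)\zeta]=\operatorname{tr}H'(y)$. Since $\mathrm E|\Gamma\varepsilon|\le\sqrt{r\rho}$, we obtain
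$$\mathrm E[\varepsilon^T\Gamma^TH(y+\zeta)]\ge(r-2)D^{-1}-56\lambda\sqrt r\,D^{-3/2}.$$
The triangle inequality gives
$$\big(\mathrm E|\Gamma^TH(y+\zeta)|^2\big)^{1/2}\le D^{-1/2}+4\lambda D^{-1}.$$
Insert these bounds in (6), and use $D\ge\beta^2$ and $\sqrt r/(r-2)\le\sqrt3$. The result is
$$\rho-\mathcal R(g_\beta,\theta)\ge\frac{(r-2)^2}{D}\Big[2-\frac{194\lambda}\beta-\Big(1+\frac{4\lambda}\beta\Big)^2\Big]\ge\frac{(r-2)^2}D\Big(1-\frac{210\lambda}\beta\Big).\qquad∎$$

### Proof of Theorem 3

A linear change of parameters leaves $u$ and $\varepsilon$ unchanged, and composes each $F_b$ with a fixed invertible linear map. By Lemma 1, it preserves $r$ and $m$.

*Step 1: $m\le|I|$.* Every $a_j$ is supported in $I$ or in its complement. The problem thus splits into two independent problems, with errors and residuals $(z_I,u_I)$ and $(z_{I^c},u_{I^c})$. Since $\varepsilon$ is linear in $z_I$, we have $\mathrm E[\varepsilon\mid u,z_{I^c}]=0$.

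*Step 2: vectors in the range of $Q$.* Let $v$ be a unit vector with $C^Tv\ne0$, orthogonal to $M-1$ linearly independent vectors $a_j$, $j\in\mathcal J$. We claim that $v$ lies in the range of $Q$.

Let $\ell_j$ be the length of the smallest interval that carries the delays of path $j$. For small $t>0$, consider the event
$$\Omega_t=\{w_{j,1}-w_{j,2}>\ell_j-t\ \text{ for all }j\in\mathcal J\}.$$
It has positive probability. It is determined by $u$, because $w_{j,i}=a_j^TG^+w+u_{j,i}$. The same identity gives $a_j^Tz=w_{j,1}-\mathrm E[w_{j,1}\mid u]$.

On $\Omega_t$, each $w_{j,1}$ with $j\in\mathcal J$ lies in a fixed interval of length $t$. Hence $|a_j^Tz|\le t$ for these $j$, and so $z=(v^Tz)v+O(t)$. As $z$ is bounded,
$$\mathrm E[zz^T\mid\Omega_t]=\sigma_t^2\,vv^T+O(t),\qquad\sigma_t^2=\mathrm E[(v^Tz)^2\mid\Omega_t].\tag{18}$$

To bound $\sigma_t$ from below, write $w=Z\,Gv+w^\perp$, with $Z$ scalar and $w^\perp$ orthogonal to $Gv$. Both $u$ and $v^Tz-Z$ are functions of $w^\perp$. Therefore
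$$\mathrm E[(v^Tz)^2\mid w^\perp]\ge\operatorname{var}(Z\mid w^\perp).$$
The right side is positive almost surely, because $w$ has a pdf. Since $Gv$ vanishes on the paths in $\mathcal J$ and the delays are independent, the right side depends only on the delays of the other paths. It is thus independent of $\Omega_t$, and
$$\sigma_t^2\ge\mathrm E\operatorname{var}(Z\mid w^\perp)>0$$
uniformly in $t$.

Take the weight $b=1_{\Omega_t}C^Tv/(\sigma_t^2\Pr(\Omega_t))$. By (18), $\mathrm E[z\,b^T\varepsilon]=|C^Tv|^2v+O(t)$. This vector lies in the range of $Q$ by Lemma 1. Letting $t\to0$ proves the claim.

*Step 3: $r\ge|I|$.* We show that the coordinate vector $a_i$ lies in the range of $Q$ for every $i\in I$, by induction on the graph distance $p$ from $I_0$ to $i$. For $p=0$, apply Step 2 to $v=a_i$.

For $p\ge1$, take a shortest chain $i_0\in I_0,i_1,\dots,i_p=i$, and let $a_{j_l}$ be nonzero at $i_{l-1}$ and $i_l$. By minimality, $a_{j_l}$ vanishes at all other vertices of the chain, and $i_0$ is the only vertex of the chain in $I_0$. Solving a bidiagonal system gives a unit vector $v$ that is supported on the chain, is nonzero at each of its vertices, and is orthogonal to $a_{j_1},\dots,a_{j_p}$.

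These $p$ vectors and the $M-p-1$ coordinate vectors off the chain are linearly independent, and $C^Tv\ne0$. By Step 2, $v$ lies in the range of $Q$. By induction so do $a_{i_0},\dots,a_{i_{p-1}}$, and hence so does $a_i$.

We have shown that $|I|\le r\le m\le|I|$. The remaining assertions follow from Theorems 1(i) and 2. ∎
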